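# Delaying Decisions in Autonomous Text Classification Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that classifies a stream of documents cannot in general optimize a measure such as $F$ by deciding on each document as it arrives. In 1995 Lewis asked how much is gained by allowing a limited buffer of undecided documents. We answer this in his model, where probabilities of class membership are known and judgments are independent.

When documents arrive in random order, the continuous, strictly increasing measures of precision and recall fall into two classes. If a measure gives no credit for precision without recall, or for recall without precision, then a buffer whose size depends only on the measure and the desired accuracy suffices. This holds however long the stream and however rare the class. For every other measure, no buffer holding a fixed proper fraction of the stream suffices.

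For $F_\beta$ we find the tradeoff up to constant factors. With $n$ documents and a buffer of size $B$, the worst-case loss in expected effectiveness is of order $B^{-1/2}$ in random order (for large $B$ and $n\ge 8B$). It is of order $(1-B/n)^2$ in arbitrary order (for large $n$ and $B\le n-n^{2/3}$). In arbitrary order, if $B\ge3$ and the empty classification scores zero, the fraction of the optimum that can be guaranteed is of order $(B/n)^{1/4}+n^{-1/5}$ for deterministic systems and $1/\log(2n/B)$ for randomized ones.

## 1 Introduction

The easiest way to run a text classifier without supervision is to compare each document's probability of class membership with a fixed threshold. Lewis [1] showed that this is optimal for loss-based effectiveness measures, but not for the F-measure. The right treatment of one document depends on which others are present, so the best classification is known only when the stream has ended.

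Many systems can wait on a few documents, but not on all of them:

- An alerting agent can set aside some promising messages, but must discard the bulk of its feed.
- A categorization system can leave some records unindexed for a while, but its backlog must stay bounded.

Lewis asked how the size of such a buffer is related to the effectiveness that can be achieved [1, Section 9]. Later work on optimizing these measures online has required an immediate decision on every document [2, 3, 4]. It assumes independent, identically distributed documents, and its guarantees for $F$ are not uniform over rare classes. To our knowledge the buffer question has remained open.

Assuming, as Lewis did, known probabilities and independent judgments, we find that the answer has three parts:

1. In random order, a continuous, strictly increasing measure of precision and recall needs either a bounded buffer or nearly the whole stream. Two values of the measure determine which.
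2. The F-measure is of the first kind. To come within a small $\varepsilon$ of the optimum on all randomly ordered streams, a buffer of order $\varepsilon^{-2}$ is necessary and sufficient.
3. In arbitrary order, every such measure needs nearly the whole stream. For $F$, a small buffer still secures a fraction of the optimum, and randomization improves that fraction greatly.

Section 2 defines buffered classification, and Section 3 gives the approximations we use. Section 4 divides the measures into the two classes. Sections 5 to 7 give matching upper and lower bounds for the F-measure. The remaining sections compare these results with earlier work and list some open questions. Proofs are in the appendices.

## 2 Measuring Effectiveness with a Buffer

There are $n$ documents. Document $i$ belongs to the class when $Z_i=1$, where the $Z_i$ are independent Bernoulli variables with parameters $p_i$. If the system assigns a set $S$ of documents to the class, we write

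$$k=|S|,\qquad a=\sum_{i\in S}Z_i,\qquad r=\sum_{i=1}^nZ_i,\qquad A(S)=\sum_{i\in S}p_i,\qquad M=\sum_{i=1}^np_i .$$

We call $A(S)$ the *mass* of $S$. The case $M=0$ is trivial, and we assume $M>0$.

When $a>0$ the system scores $g(P,R)$, where $P=a/k$ is precision and $R=a/r$ is recall. When $a=0$ it scores 0, except that it scores a constant $C\in[0,1]$ if $k=r=0$. The expected score is $f(S)$, and $\mathrm{OPT}=\max_S f(S)$.

A measure $g:[0,1]^2\to[0,1]$ is *admissible* if it is continuous, has $g(0,0)=0$, and is strictly increasing in each argument on $(0,1]^2$. An admissible measure is *conjunctive* if

$$g(1,0)=g(0,1)=0. \tag{1}$$

Van Rijsbergen's measure [5],

$$F_\beta=\frac{(1+\beta^2)PR}{\beta^2P+R},\qquad 0<\beta<\infty,$$

is conjunctive. So are the Jaccard index and $\sqrt{PR}$. The mean $(P+R)/2$ is admissible but not conjunctive.

A *policy with buffer $B$* sees each $p_i$ when document $i$ arrives. It may then assign or reject any documents that are undecided, and these decisions are final. At most $B$ documents may be undecided when the next one arrives. When the stream ends, the policy decides the rest. It sees no judgments, but may remember all past probabilities. Our lower bounds hold even if it knows $n$.

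The *regret* of a policy is $\mathrm{OPT}-\mathrm E[f(S)]$. We consider two kinds of stream:

- A *shuffled* stream presents an arbitrary collection of documents in uniformly random order. Upper bounds for shuffled streams also apply to independent draws from any unknown distribution.
- An *arbitrary* stream presents an arbitrary collection in any order fixed in advance.

Let $\Delta_{\rm shuf}(n,B)$ and $\Delta_{\rm arb}(n,B)$ be the infimum over policies, possibly randomized, of the worst-case regret on each kind. Both are nonincreasing in $B$, and $\Delta_{\rm shuf}\le\Delta_{\rm arb}$. Constants in $O$, $\Omega$ and $\Theta$ depend only on the measure.

## 3 Estimating Effectiveness

Every admissible measure satisfies the Probability Ranking Principle (PRP): in any ranking by decreasing probability, the top $k$ documents are optimal for some $k\ge0$ [1, 6]. Note also that $f(\emptyset)\le e^{-M}$.

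We approximate $f$ by putting expected counts in place of random ones, as in [1, 7, 8]. For a conjunctive measure, and reals with $0\le A\le\min(k,M)$ and $k+M>0$, define

$$G(A,k,M)=g(A/k,\,A/M),$$

read as 0 when $A=0$. Scaling does not change $G$, so $G$ is determined by its values on the triangle $k+M=1$. It is continuous on that triangle. The only doubtful points have $A=0$, and continuity there follows from (1) and the inequality $\min(A/k,A/M)\le 2A$.

Let $\omega$ be a modulus of continuity of $G$ on the triangle, in the maximum norm. We take $\omega$ continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(x)\ge x$.

**Lemma 1.** *For a conjunctive measure and $S\neq\emptyset$,*
$$|f(S)-G(A(S),k,M)|\le\omega\big(6/\sqrt{k+M}\big).$$

A better estimate is known for $F_\beta$. Put $\gamma=\beta^2$ and

$$\phi(S)=\frac{A(S)}{k+\gamma M},\qquad \theta=\max_S\phi(S).$$

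**Lemma 2.** *For $F_\beta$ and every $S$,*
$$f(S)=(1+\gamma)\phi(S)+O\big(1/(k+M)\big).$$
*If $S\ne\emptyset$ or $C=0$, then also $f(S)=\Theta\big(A(S)/(k+M)\big)$.*

Lemma 2 is essentially the reciprocal moment approximation of Dai and Li [9] and Wang and Dai [10]. Appendix A proves both lemmas and the PRP.

We will often use the identity

$$(\phi(S)-t)(k+\gamma M)=\sum_{i\in S}(p_i-t)-\gamma tM. \tag{2}$$

It has two standard consequences [11, 12]:

- **(T1)** The set $\{i:p_i\ge\theta\}$ attains $\theta$, and its mass is at least $\gamma\theta M$.
- **(T2)** Adding documents with $p_i\ge t$ to a set with $\phi\ge t$ gives a set with $\phi\ge t$.

## 4 Optimizing Expected Effectiveness

Lewis's Probability Thresholding Principle holds for a measure when one fixed threshold is optimal on every collection. Such a measure needs no buffer. We propose the following relaxation:

> **The Bounded Buffer Principle:** For every $\varepsilon>0$ there is a number $B$ such that one policy with buffer $B$ comes within $\varepsilon$ of optimal expected effectiveness on every collection presented in random order.

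The buffer size may not depend on the length of the stream or on the frequency of the class. This matters in filtering, where a million documents may contain only a handful of class members and a long stream is no guarantee of stable averages.

**Theorem 1.** *Let $g$ be admissible.*

*(a) If $g$ is conjunctive, then for each $B\ge1$ a randomized policy with buffer $B$, which does not know $n$, has regret $O(\omega(B^{-1/3}))$ on every shuffled stream.*

*(b) If $g$ is not conjunctive, then for every $\delta\in[0,1)$,*
$$\liminf_{n\to\infty}\Delta_{\rm shuf}(n,\lfloor\delta n\rfloor)>0.$$

*In particular, $g$ satisfies the Bounded Buffer Principle if and only if $g(1,0)=g(0,1)=0$.*

The policy in part (a) ranks documents by probability, breaking ties with independent uniform random keys. With $m=B^{2/3}$, it proceeds as follows:

1. Hold the top $B$ documents seen, and reject the others. If the stream ends before the mass seen reaches $m$, assign the subset of the buffer with the highest $f$.
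2. When the mass seen first reaches $m$, compute $G$ for the top $j$ documents, for each possible $1\le j\le B$, as if the stream had ended. Assign the best of these sets and reject the rest of the buffer.
3. Assign each later document exactly when it outranks the lowest document assigned in step 2.

So the system ranks for a while and then thresholds forever. The buffer ensures that the time spent learning the threshold costs almost nothing, even when that time is most of the stream.

Among the power means of precision and recall with finite exponent, the principle holds exactly for exponents at most 0. A bounded buffer is enough for the harmonic and geometric means. For the arithmetic mean, buffering 99% of the stream leaves a constant regret. Appendices B and C prove the theorem.

## 5 The F-Measure on Shuffled Streams

For $F_\beta$ we can find the best rate.

**Theorem 2.** *For $F_\beta$ and each $B\ge1$, a deterministic policy with buffer $B$, which does not know $n$, has regret $O(B^{-1/2})$ on every shuffled stream. For all sufficiently large $B$ and all $n\ge8B$,*
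$$\Delta_{\rm shuf}(n,B)=\Theta(B^{-1/2}).$$

The policy waits to fix its threshold until the buffer is in danger of overflowing with documents worth assigning. Let $m_j=2^j\sqrt B$ for $j=0,1,\dots$, and let *checkpoint $j$* be the moment when the mass seen first reaches $m_j$.

1. Hold the top $B$ documents seen, and reject the others.
2. At checkpoint $j$, compute the value $\hat\theta_j$ of $\theta$ for the documents seen so far. If $\hat\theta_j\le16m_j/B$, *freeze*: assign exactly those buffered and future documents with $p_i\ge\hat\theta_j$.
3. If the stream ends without freezing, assign the subset of the buffer with the highest $f$.

Appendix D analyzes this policy and proves the lower bound.

## 6 Streams in Arbitrary Order

News feeds change over time, and need not resemble a shuffled collection. With no assumption on order, the distinction between the two classes of measures disappears.

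**Theorem 3.** *(a) For every admissible measure and every $\delta\in[0,1)$,*
$$\liminf_{n\to\infty}\Delta_{\rm arb}(n,\lfloor\delta n\rfloor)>0.$$

*(b) For $F_\beta$, all sufficiently large $n$, and $0\le B\le n-n^{2/3}$,*
$$\Delta_{\rm arb}(n,B)=\Theta\big((1-B/n)^2\big).$$

On long streams, then, a system that must stay within a small $\varepsilon$ of the optimal $F_\beta$ needs room for all but a fraction $\Theta(\sqrt\varepsilon)$ of the documents. The proof is in Appendix E.

## 7 Retaining a Fraction of the Optimum

Regret does not distinguish among small buffers on arbitrary streams, since it is of constant order for all of them. A finer question is what fraction of the optimum can be guaranteed. Let $Q_{\rm det}(n,B)$ be the supremum of those $q$ for which a deterministic policy achieves $f(S)\ge q\cdot\mathrm{OPT}$ on every stream of length $n$. Define $Q_{\rm rand}(n,B)$ likewise for randomized policies, using $\mathrm E[f(S)]$.

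**Theorem 4.** *For $F_\beta$ with $C=0$, and $3\le B\le n$,*
$$Q_{\rm det}(n,B)=\Theta\big((B/n)^{1/4}+n^{-1/5}\big),\qquad Q_{\rm rand}(n,B)=\Theta\Big(\frac1{\log(2n/B)}\Big).$$

The fourth root comes from two opposing threats. If a system assigns many weak documents, a few strong ones may follow and make its precision look poor. If it rejects them, a flood of still weaker ones may follow and make its recall look poor. A randomized system can guess the scale of the final threshold, while a deterministic one must guard against both threats at once. For a deterministic system, buffers smaller than $n^{1/5}$ are all equivalent up to a constant factor. Appendix F gives the policies and proofs.

## 8 Discussion

The closest earlier work concerns systems with no buffer. Busa-Fekete and colleagues [2] gave a consistent online method for $F$. Kotłowski and colleagues [3] obtained regret $O(\log n/n)$ for smooth concave measures, and showed that vanishing regret can be impossible on adversarial streams. Kotłowski, Wydmuch and Dembczyński [4] obtained regret $O(n^{-1/2})$ for ratio measures, against the same optimum that we use. Their constant depends on a lower bound for the measure's denominator, which for $F$ can shrink as the class becomes rare.

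Those methods allow estimated probabilities, and their bounds are better than ours when the class is common and the stream is long. Our bounds are uniform over all collections. Theorem 2 shows that this uniformity requires a buffer: by monotonicity in $B$, the regret $\Delta_{\rm shuf}(n,0)$ does not tend to zero with $n$.

Delay has been studied for other objectives. Xie, Ma and Xin [13] showed that regret falls exponentially with the permitted delay in a family of stochastic resource allocation problems. Munro and Paterson [14] found that random order greatly reduces the storage needed for selection.

We have also borrowed three familiar devices. One is learning a decision rule from a random prefix, as in Devanur and Hayes [15]. Another is choosing a scale at random, as in Awerbuch and colleagues [16]. The third is bounding randomized policies by averaging over inputs [17].

Our results are worst-case statements, and we have not optimized the constants. Several of the streams used for lower bounds have very low optimal effectiveness, and may be far from those met in operation.

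## 9 Future Work

We do not know the best rate in Theorem 1(a) for conjunctive measures in general, or even for $\sqrt{PR}$. It would also be useful to extend the characterization to measures that involve fallout, and to choices among more than two classes.

Real streams lie somewhere between shuffled and arbitrary. A bound on buffer size in terms of the amount of drift would connect Theorems 2 and 3. The effect of errors in the probabilities also remains to be studied.

## 10 Conclusion

The room a classifier needs for undecided documents depends on both the measure and the order of the stream. For admissible measures with known probabilities and independent judgments, a bounded buffer suffices in random order exactly when the measure demands both precision and recall. In arbitrary order no fixed proper fraction of the stream suffices. For the F-measure we have given matching bounds in both settings.

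## A Ranking and Error Bounds

**Proof of the PRP:** Let $i\in S$, $j\notin S$ and $p_i\le p_j$, and fix all other judgments. Replacing $i$ by $j$ matters only when exactly one of them is a class member. The expected score changes by $p_j(1-p_i)-p_i(1-p_j)=p_j-p_i$ times the gain from increasing $a$ by one at fixed $k$ and $r$. Both factors are nonnegative. ∎

**Proof of Lemma 1:** Let $v=(A,k,M)$ and $v'=(A',k',M')$ be in the domain of $G$, with $s=k+M$ and $s'=k'+M'$. In the maximum norm, $\|v'\|\le s'$ and $|s-s'|\le2\|v-v'\|$. Hence $\|v/s-v'/s'\|\le3\|v-v'\|/s$, and

$$|G(v)-G(v')|\le\omega\Big(\frac{3\|v-v'\|}{k+M}\Big). \tag{3}$$

Take $v=(A(S),k,M)$ and $v'=(a,k,r)$. The score is $G(v')$. Both $a$ and $r$ have variance at most $M$, so $\mathrm E\|v-v'\|\le2\sqrt M$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 2:** For $S=\emptyset$ use $e^{-M}\le1/M$. Otherwise

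$$f(S)=(1+\gamma)\sum_{i\in S}\frac{p_i}{D_i},\qquad \frac1{D_i}=\mathrm E\Big[\frac1{k+\gamma+\gamma W_i}\Big],\qquad W_i=r-Z_i.$$

Jensen's inequality gives $D_i\le k+\gamma+\gamma(M-p_i)$. In the other direction,

$$1=\mathrm E\Big[\frac{k}{k+\gamma W_i}\Big]+\gamma\sum_{j\ne i}p_j\,\mathrm E\Big[\frac1{k+\gamma+\gamma(W_i-Z_j)}\Big]\ge\frac{k+\gamma(M-p_i)}{D_i}.$$

Thus $|D_i-(k+\gamma M)|\le\gamma$. Since $k\ge1$ and $p_i\le(k+M)/2$, we also have $D_i=\Theta(k+M)$. Both claims follow. ∎

## B Conjunctive Measures Satisfy the Principle

We generate the random order by giving the documents independent uniform arrival times $\tau_i\in[0,1]$. The policy does not see these times. For $0<m\le M$, let $\sigma$ be the time when the mass seen first reaches $m$. Call $\sigma$ *timely* if $\sigma\ge u_0=m/(2M)$.

**Lemma 3.** *The time $\sigma$ is timely with probability at least $1-2/m$. For fixed reals $w_i$, let $Y_k(u)=\sum_{i\le k}w_i(\mathbf 1[\tau_i\le u]/u-1)$. Then*
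$$\mathrm E\Big[\max_kY_k(\sigma)^2;\ \sigma\text{ timely}\Big]\le\frac{32M}{m}\sum_iw_i^2.$$

**Proof:** The mass arriving by time $u_0$ has mean $m/2$ and variance at most $m/2$. Chebyshev's inequality gives the first claim.

Each $Y_k(u)$ is a martingale as $u$ decreases from 1, so $\max_k|Y_k(u)|$ is a submartingale. Also $Y_k(u_0)$ is a martingale in $k$. Doob's inequality bounds the second moment of the supremum of a nonnegative submartingale by four times its final second moment. Applying it twice,

$$\mathrm E\Big[\sup_{u\ge u_0}\max_kY_k(u)^2\Big]\le16\,\mathrm E[Y_n(u_0)^2]\le\frac{16}{u_0}\sum_iw_i^2.\qquad∎$$

**Proof of Theorem 1(a):** Condition on the keys, and number the documents by rank. Let $T_k$ be the top $k$ documents of the whole stream, and $v_k=(A(T_k),k,M)$. For $k\ge B$, the points $v_k/(k+M)$ and $v_B/(B+M)$ differ by at most $M/B$ in each coordinate. So

$$|G(v_k)-G(v_B)|\le\omega(M/B)\qquad(k\ge B). \tag{4}$$

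Suppose $M<m$. At the end the policy can choose any $T_k$ with $k\le B$. By the PRP, Lemma 1 and (4), its regret is at most $\omega(m/B)+2\omega(6/\sqrt B)$.

Now suppose $M\ge m$. Let $K$ be the overall rank of the lowest document assigned in step 2. Every earlier arrival that outranks it is in the buffer, so the policy's final output is exactly $T_K$.

Let $I$ be the set of documents seen by time $\sigma$, and put

$$\hat v_k=\frac1\sigma\big(A(T_k\cap I),\,|T_k\cap I|,\,A(I)\big),\qquad D=\max_k\frac{\|\hat v_k-v_k\|}{k+M}.$$

The contributions of the first and third coordinates to $D$ are at most $\max_k|Y_k(\sigma)|$ with $w_i=p_i/M$. For the second coordinate take $w_i=1/(i+M)$. Summing by parts, as in the Hájek–Rényi inequality, its error is $(k+M)Y_k(\sigma)-\sum_{i<k}Y_i(\sigma)$. Its contribution to $D$ is therefore at most $2\max_k|Y_k(\sigma)|$. In both cases $\sum_iw_i^2\le1/M$, so Lemma 3 gives

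$$\mathrm E[D;\ \sigma\text{ timely}]=O(m^{-1/2}).$$

Next we claim that $G(\hat v_K)\ge G(\hat v_k)-\omega((m+1)/B)$ for all $k$. If $T_k\cap I$ is empty, then $G(\hat v_k)=0$. If it has between 1 and $B$ members, it was a candidate in step 2. If it has more, apply (4) to the collection $I$, whose mass is below $m+1$.

By (3), $|G(\hat v_k)-G(v_k)|\le\omega(3D)$ for all $k$. The PRP and Lemma 1 now give

$$\mathrm{OPT}-f(T_K)\le2\omega(3D)+\omega\big((m+1)/B\big)+2\omega(6/\sqrt m)+e^{-m}.$$

Take expectations on the timely event, using the concavity of $\omega$, and add $2/m$ for its complement. Since $m=B^{2/3}$, every term in both cases is $O(\omega(B^{-1/3}))$. ∎

## C Other Admissible Measures Do Not

**Proof of Theorem 1(b):** Let $\eta=(1-\delta)/4$ and $\ell=\lceil(1-2\eta)n\rceil$. After $\ell$ arrivals, a policy has assigned at least $\eta n$ documents or rejected at least $\eta n$.

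We use two collections, each with $n-j$ identical *ordinary* documents and a constant number $j$ of *special* ones. The special documents have probability 0 in collection 0 and probability 1 in collection 1. With probability tending to $(2\eta)^j$, none is among the first $\ell$ arrivals. The policy then sees the same prefix in both collections, and one of the two alternatives above has conditional probability at least $1/2$.

It therefore suffices to arrange, for large $n$, that:

(i) in collection 1, every set containing at least $\eta n$ ordinary documents is suboptimal by a constant;

(ii) in collection 0, every set omitting at least $\eta n$ ordinary documents is suboptimal by a constant.

All $o(1)$ terms below are uniform over the sets in question.

*Case 1: $w=g(0,1)>0$.* Choose $\mu$ with $e^{-\mu}<(1-e^{-\mu})w$, and give ordinary documents probability $\mu/n$.

In collection 1, the special documents alone score $\mathrm E[g(1,j/(j+X))]$, where $X$ counts ordinary class members and $\mathrm E[X]\le\mu$. As $j$ grows this tends to $g(1,1)>w$, uniformly in $n$. Fix $j$ so that it exceeds $w$ by a constant. A set with at least $\eta n$ ordinary documents has expected precision $o(1)$, and so scores at most $w+o(1)$. This proves (i).

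In collection 0, assigning everything scores at least $(1-e^{-\mu})w-o(1)$. The empty set scores at most $e^{-\mu}+o(1)$. A nonempty set has expected precision at most $\mu/n$, and so scores at most $w\Pr(a>0)+o(1)$. If it omits $\eta n$ ordinary documents, this is at most $(1-e^{-(1-\eta)\mu})w+o(1)$. This proves (ii).

*Case 2: $g(0,1)=0$ and $w=g(1,0)>0$.* Since $w<g(1,1)$, there is $p^*\in(0,1)$ with $g(p^*,1)=w$. Choose $\zeta>0$ small, and then $k_0$ large, so that

$$w_1=g(p^*+\zeta,\,1-\eta/2)+\frac1{k_0\zeta^2}<w.$$

Put $w_2=w\,(1-(1-p^*)^{k_0})<w$. By continuity there is $p\in(0,p^*)$ with $\max(w_1,w_2)<g(p,1)<w$. Give ordinary documents probability $p$, and let $j=1$.

In collection 1, the special document alone scores at least $w$. A set with at least $\eta n$ ordinary documents has precision tending to $p$ in probability, and so scores at most $g(p,1)+o(1)$. This proves (i).

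In collection 0, assigning everything scores $g(p,1)+o(1)$. A set of size $k$ omitting $\eta n$ ordinary documents has recall at most $1-\eta/2$ with probability $1-o(1)$. If $k\ge k_0$, Chebyshev's inequality applied to its precision bounds its score by $w_1+o(1)$. If $k<k_0$, its recall tends to 0 in probability and $\Pr(a=0)\ge(1-p^*)^{k_0}$. Since $\Pr(r=0)\to0$, it scores at most $w_2+o(1)$. This proves (ii). ∎

## D The Regret for $F_\beta$ on Shuffled Streams

**Proof of the upper bound in Theorem 2:** Suppose $M<\sqrt B$. The policy never freezes, and any set of more than $B$ documents has $f\le(1+\gamma)M/B$. The PRP gives the result.

So assume $M\ge\sqrt B$. By Lemma 2 it suffices to show $\mathrm E[\theta-\phi(S)]=O(B^{-1/2})$. We may assume $\theta>32/\sqrt B$.

*The buffer loses nothing.* Suppose the policy has not frozen at or before checkpoint $j-1$. From then through checkpoint $j$, the mass seen stays below $2m_j=4m_{j-1}$. The current value $\hat\theta$ of $\theta$ for the documents seen therefore satisfies

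$$\hat\theta\ge\hat\theta_{j-1}/4>2m_j/B.$$

Fewer than $B$ of the documents seen have $p_i\ge\hat\theta$, so all of them are in the buffer. If the stream ends without freezing, a maximizer of $\phi$ is available by (T1), and Lemma 2 gives $\theta-\phi(S)=O(1/M)$. If the policy freezes at checkpoint $j\ge1$, its output is exactly $S_j=\{i:p_i\ge\hat\theta_j\}$.

*A deviation bound.* Fix $j$ with $m_j\le M$, and let $\sigma$ be the time of checkpoint $j$. We define $\hat\theta_j$ and $S_j$ whether or not the policy has already frozen. Write $\hat\phi(J)$ for $\phi$ computed from the documents seen by time $\sigma$.

Let $0\le t\le\theta$, and let $J$ be a fixed subset of $\{i:p_i\ge t\}$ with $|\phi(J)-t|\ge x>0$. Put $w_i=(p_i-t)\mathbf 1[i\in J]-\gamma tp_i$ and $N=|J|+\gamma M$. Then

$$\Big|\sum_iw_i\Big|\ge xN,\qquad \sum_iw_i^2\le2A(J)+2\gamma^2\theta^2M=O(\theta N).$$

By (2), $\phi(J)-t$ has the sign of $\sum_iw_i$, and $\hat\phi(J)-t$ has the sign of $\sum_iw_i+Y_n(\sigma)$. Lemma 3 and Markov's inequality give

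$$\Pr\big(\sigma\text{ timely},\ (\hat\phi(J)-t)(\phi(J)-t)\le0\big)=O\Big(\frac{\theta}{m_jx^2}\Big). \tag{5}$$

For $0<x\le\theta$ we apply (5) to two events.

- The event $\hat\theta_j\le\theta-x$. Take $J=\{i:p_i\ge\theta\}$ and $t=\theta-x$. On this event $\hat\phi(J)\le t$, whereas $\phi(J)=t+x$.
- The event that $\hat\theta_j>\theta$ and $\phi(S_j)\le\theta-x$. Take $t=\theta$, and let $J$ be the largest set of the form $\{i:p_i\ge s\}$ with $s>\theta$ and $\phi(J)\le\theta-x$. On this event $J\supseteq S_j$, so $\hat\phi(J)\ge\theta$ by (T1) and (T2).

If $\hat\theta_j\le\theta$, then $\phi(S_j)\ge\hat\theta_j$ by (T1) and (T2). So $\theta-\phi(S_j)\ge x$ implies one of the two events. Integrating the smaller of 1 and the bound (5) over $x$,

$$\mathrm E[\theta-\phi(S_j);\ \sigma\text{ timely}]=O\big(\sqrt{\theta/m_j}\big). \tag{6}$$

*Summing over checkpoints.* The probability that some checkpoint is not timely is at most $\sum_j2/m_j\le4/\sqrt B$.

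Call $j$ *early* if $m_j<\theta B/32$. This includes $j=0$. Freezing at an early checkpoint requires $\hat\theta_j\le\theta/2$. By (5), this happens at a timely checkpoint with probability $O(1/(\theta m_j))$, and it costs at most $\theta$. Early checkpoints thus contribute $O(\sum_j1/m_j)=O(B^{-1/2})$.

For the other checkpoints, the bounds (6) form a geometric series with first term $O(B^{-1/2})$. ∎

**Proof of the lower bound:** Let $q\in(0,1)$ solve $\gamma q^2+(1+\gamma)q=1$. Choose $8B$ positions in the stream at random. Give each of these documents probability 1 or $q$ by an independent fair coin, and give the others probability 0. Conditional on the collection, this stream is shuffled, so it suffices to bound the average regret.

Let $H$ documents have probability 1 and $L$ have probability $q$. Among sets containing $l$ documents of probability $q$, the largest value of $\phi$ is

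$$\frac{H+lq}{H+l+\gamma M}=q+\frac{\gamma q^2(H-L)}{H+l+\gamma M}. \tag{7}$$

The denominator is at most $8(1+\gamma)B$. If $H-L\ge\sqrt B$, then any $l\ge B/4$ is worse than $l=0$ by $\Omega(B^{-1/2})$. If $H-L\le-\sqrt B$, then any $l\le L-B/4$ is worse than $l=L$ by the same order.

By the central limit theorem, with probability $\Omega(1)$ the two counts among the first $4B$ nonzero documents differ by at most $\sqrt B$. At least $3B/2$ of those documents then have probability $q$. At that point the policy has assigned at least $B/4$ of them or rejected at least $B/4$.

The remaining $4B$ coins are independent of this choice. They add at least $2\sqrt B$ to $H-L$ with probability $\Omega(1)$, and subtract that much with the same probability. So the policy loses $\Omega(B^{-1/2})$ in $\phi$ with probability $\Omega(1)$. Since $M\ge8qB$, the error in Lemma 2 is only $O(1/B)$. ∎

## E The Regret in Arbitrary Order

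**Proof of Theorem 3(a):** By Theorem 1(b) we may assume $g$ is conjunctive. Take $\eta$ and $\ell$ as in Appendix C. Present $\ell$ *early* documents of probability $p\in(0,1/2)$, followed by documents that all have probability 0 or all have probability 1. As before, it suffices to penalize each of the policy's two alternatives.

With zeros, assigning all early documents scores $g(p,1)+o(1)$. A set omitting $\eta n$ of them scores at most $g(p,1-\eta/2)+o(1)$ if $k\ge\sqrt n$. If $k<\sqrt n$, its recall tends to 0 and it scores $o(1)$.

With ones, assigning just the ones scores at least $g(1,2\eta/(2\eta+p))-o(1)$. A set containing $\eta n$ early documents scores at most $g(1-\eta/2,1)+o(1)$. For a small enough fixed $p$, this is lower by a constant. ∎

**Proof of Theorem 3(b):** Let $h=n-B\ge n^{2/3}$ and $\eta=h/n$. Note that $1/h\le\eta^2$.

*Upper bound.* We may assume $\eta\le1/4$, since regret is at most 1. Hold the first $B$ documents. Let $M_0$ be their mass and $x$ their $h$-th largest probability. If $\gamma xM_0\ge2h$, assign the top $h$. Otherwise reject the bottom $h$. Hold everything else, and choose the best completion at the end.

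In the first case at most $2h$ documents of the whole stream exceed $x$. So (2) with $t=x$ gives $\theta\le x$, and the set in (T1) is available. Since $M\ge2h/\gamma$, Lemma 2 bounds the regret by $O(1/h)$.

In the second case let $q\le x$ be the largest rejected probability, and let $W$ be the other $B-h\ge n/2$ documents among the first $B$. By the PRP there is an optimal set $S^*$ that either contains no rejected document or contains $W$. Only the latter possibility causes regret.

Let $S'$ be $S^*$ without the rejected documents. Then $S'$ is available, and

$$\phi(S^*)-\phi(S')=\frac{\sum_{i\in S^*\setminus S'}(p_i-\phi(S'))}{|S^*|+\gamma M}\le2\eta\max\big(q-\phi(S'),0\big). \tag{8}$$

We have $\gamma qM\le\gamma xM_0+\gamma h\le(2+\gamma)h$, so (2) gives $\phi(W)\ge q-O(\eta)$. Lemma 2 gives $\phi(S^*)\ge\phi(W)-O(1/n)$, and (8) gives $\phi(S')\ge\phi(S^*)-2\eta$. Together these show $q-\phi(S')\le O(\eta)$. Substituting back into (8) and using Lemma 2, the regret is $O(\eta^2)$.

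*Lower bound.* Let $j=\lfloor h/2\rfloor\ge h/3$, $N=n-j$ and $p=\sqrt\eta/(2+12\gamma)$. Present $N$ documents of probability $p$. The policy must decide at least $h/2$ of them before the stream continues. So either it rejects at least $h/4$ with probability at least $1/2$, or it assigns at least $h/4$ with probability at least $1/2$. Let $l$ be the number of these documents finally assigned.

In the first case finish with $j$ zeros. Then $M=Np$ and $\phi(S)\le p-\gamma pM/(l+\gamma M)$, with equality attainable at $l=N$. When $l\le N-h/4$, the loss is $\Omega(p^2\eta)=\Omega(\eta^2)$.

In the second case finish with $j$ ones. Then $M\le2n\sqrt\eta$, and the ones alone achieve

$$\theta_1=\frac j{j+\gamma M}\ge\frac{\sqrt\eta}{1+6\gamma}=2p.$$

When $l\ge h/4$,

$$\phi(S)\le\theta_1-\frac{l(\theta_1-p)}{j+l+\gamma M}\le\theta_1-\Omega(p\eta).$$

Either way the expected loss in $\phi$ is $\Omega(\eta^2)$. The error in Lemma 2 is $O(1/(n\sqrt\eta))=O(n^{-1/6}\eta^2)$, which is negligible for large $n$. ∎

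## F The Fraction of the Optimum Retained

Here we prove the four bounds in Theorem 4. Since $C=0$ and constant factors are ignored, Lemma 2 lets us replace $f$ by $\phi$ with $\gamma=1$, and $\mathrm{OPT}$ by $\theta$. Note that $\theta\le\max_ip_i$.

### F.1 A deterministic policy

Let $b=B-2$ and $\rho=\max((b/n)^{1/4},n^{-1/5})$. The policy assigns three sets, which may overlap.

- **$U$.** Divide the documents with $p_i\ge\rho^2$ into consecutive blocks, closing a block when its mass reaches $\rho$ or the stream ends. Take a most probable document from each block.
- **$V$.** Do the same with all documents, closing a block when its mass reaches 1 or the stream ends.
- **$X$.** Start with $X$ empty. Add an arriving document if $|X|<1/\rho$ and $p_i\ge(|X|+1)\rho^3$.

The current leaders of the two open blocks take two places in the buffer. The policy also holds any unassigned documents among the top $b$ seen, and at the end adds the best subset of them.

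We have $|U|\le M/\rho+1$, $|V|\le M+1$ and $|X|\le2/\rho$. The set $U$ contains every document with $p_i\ge\rho$, and each of its blocks has at most $2/\rho$ documents. The set $V$ contains a most probable document of the stream. Its blocks have mass below 2, so

$$A(V)\ge\frac12\sum_ip_i^2\ge\frac{M^2}{2n}. \tag{9}$$

We show that some available set has $\phi=\Omega(\rho\theta)$. When $\theta<\rho$, all members of $U$ have $p_i\ge\rho\theta$. By (T2), adding $U$ then preserves such a bound.

*Case 1: $\theta\ge\rho$.* Let $M'=\max(M,1)$. By (T1), $U\cup V\cup X$ has mass at least $\theta M'$. Its size plus $M$ is at most $7M'/\rho$, so $\phi\ge\rho\theta/7$.

*Case 2: $\theta<\rho$ and $M\le1/\rho$.* Here $\phi(V\cup X)\ge\theta/(2M+1+2/\rho)\ge\rho\theta/5$.

In the remaining cases $M>1/\rho$, so $|V\cup X|\le4M$.

*Case 3: $\rho^2\le\theta<\rho$.* By (T1) and the block size, $A(U)\ge\rho\theta M/2$. Also $|U|\le A(U)/(\rho\theta)$. Hence

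$$\phi(U\cup V\cup X)\ge\frac{A(U)}{|U|+5M}\ge\frac{\rho\theta}{11}.$$

*Case 4: $\theta<\rho^2$.* Let $T$ be the top $\min(b,\lceil M\rceil)$ documents, and $W=T\cup V\cup X$. Then $\phi(W)\ge A(W)/(7M)$, so we are done if $A(W)\ge\theta M$.

Otherwise, by (T1), both $T$ and $X$ miss a document with $p_i\ge\theta$. All members of $T$ then have $p_i\ge\theta$. This forces $|T|<M$, so $|T|=b$ and $A(W)\ge\theta b\ge\theta$.

The rule for $X$, together with $1/\rho>\theta/\rho^3$, forces $|X|+1>\theta/\rho^3$. So $A(X)\ge\rho^3|X|(|X|+1)/2\ge\theta|X|/2$, and

$$A(W)\ge\theta\max(1,|X|/2)\ge\frac{\theta(|X|+1)}3\ge\frac{\theta^2}{3\rho^3}.$$

If $\rho^4=b/n$, then $\theta b\ge\theta^2\rho^2n$. If $\rho^5=1/n$, then $\theta^2/\rho^3=\theta^2\rho^2n$. In either event $A(W)\ge\theta^2\rho^2n/3$. Taking the geometric mean with (9) gives $A(W)\ge\rho\theta M/\sqrt6$, so $\phi(W)\ge\rho\theta/18$. ∎

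### F.2 A limit for deterministic policies

Enlarging the buffer can only help, so assume $B\ge n^{1/5}$. Let $\rho=(B/n)^{1/4}$, which we may assume is at most $1/2$. Present $N=\lceil B/\rho\rceil=\lceil\rho^3n\rceil\le n/4$ documents of probability $\rho^2$. Their mass $m$ satisfies $1\le\rho B\le m\le2\rho B$.

If the policy has now assigned at least $B$ documents, finish with $\lceil m\rceil$ ones and then zeros. The ones show that $\theta\ge1/3$, while $\phi(S)\le M/B\le3m/B\le6\rho$.

Otherwise finish with documents of probability $\rho^3$. Then $B/\rho\le M\le2N$, and the first $N$ documents show that $\theta\ge\rho^2/3$. The policy assigns at most $2B$ of them, so

$$\phi(S)\le\rho^3+2B\rho^2/M\le3\rho^3.$$

In both cases $\phi(S)\le18\rho\theta$. ∎

### F.3 A randomized policy

With probability $1/2$, hold the top $B$ documents and choose the best subset at the end. Otherwise choose $j$ uniformly from $\{0,\dots,\lceil\log_2(n/B)\rceil\}$, and assign all documents with $p_i\ge2^{-j}$.

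If $\theta\ge B/n$, one of these thresholds lies in $(\theta/2,\theta]$. It achieves $\phi\ge\theta/2$ by (T1) and (T2).

If $\theta<B/n$, then $M<2B$, because assigning everything shows $\theta\ge M/(2n)$. When $M<1$, the top document achieves $\phi\ge\theta/2$. When $M\ge1$, take the top $\min(B,\lceil M\rceil)$ documents. Either they include all documents with $p_i\ge\theta$, or each of them has $p_i\ge\theta$. Their mass is thus at least $\theta M/2$, and $\phi\ge\theta/6$.

In all cases $\mathrm E[\phi(S)]=\Omega(\theta/\log(2n/B))$. ∎

### F.4 A limit for randomized policies

Let $L=\lfloor\log_{16}(n/(4B))\rfloor$. We may assume $L\ge1$, since otherwise the claimed bound is a constant. For each $j=1,\dots,L$, present $N_j=4^jB$ documents of probability $q_j=2^{-L-j}$. This prefix has at most $n/2$ documents and mass at most $2B$.

There are $L$ possible endings. In ending $j$, the remaining documents share a mass $N_j$ equally. Each has probability at most $2N_j/n\le8^{j-L}q_j$. Then $N_j\le M\le2N_j$, and the $j$-th group of the prefix shows that $\theta\ge q_j/3$.

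If the $i$-th most probable prefix document is in group $j$, then $i\le2N_j$. Its probability is therefore at most $2^{-L}\sqrt{2B/i}$. It follows that any $K$ prefix documents have mass at most $3\cdot2^{-L}\sqrt{BK}$, which equals $3q_j\sqrt{KN_j}$ for every $j$.

Let $K$ be the number of documents assigned when the prefix is over. Its distribution does not depend on the ending. The buffered documents have mass at most $2^{-L}B=2^{-j}q_jN_j$. So in ending $j$,

$$\frac{\phi(S)}{q_j}\le\frac{3\sqrt{KN_j}}{K+N_j}+2^{-j}+8^{j-L}.$$

The first term vanishes if $K=0$, and otherwise is at most $3\min(\sqrt{K/N_j},\sqrt{N_j/K})$. Since $\sqrt{N_j}$ doubles with each step in $j$, the right side sums over $j$ to at most 15, whatever $K$ is. Hence some ending has

$$\mathrm E[\phi(S)]\le15q_j/L\le45\,\theta/L.$$

As $L=\Theta(\log(2n/B))$, this completes the proof of Theorem 4. ∎
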